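# Existence and Rigidity of Linear Observed Systems on Compact Simply Connected Analytic Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Shen define linear observed systems through an affine connection, a structure that every manifold possesses. This paper determines what that freedom yields on a compact, simply connected, real-analytic state space, for all analytic connections at once. A nonzero system with exactly linear error exists if and only if the manifold admits a nontrivial circle action. If the Euler characteristic is nonzero, such systems are precisely the isometric ones. If the connection is geodesically complete, every such system combines an isometric motion with a state-dependent rotation along a torus. It is then isometric unless a three-dimensional torus acts with finite stabilizers, and the number three is optimal. On complete, simply connected analytic manifolds, compact or not, every constant-input trajectory of such a system that is bounded in both time directions is quasi-periodic. These results extend the compactness theory of Gromov and D'Ambra to connections for which no invariant volume is given. An example from bearing estimation shows that completeness cannot be omitted where it is assumed.

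## I. Introduction

An error-state observer is easiest to analyze when its error propagates linearly, with no remainder. Group affine systems have this property, which underlies the convergence of invariant Kalman filters [2], [3]. Liu and Shen [1] express it through the exponential map of a connection, so that it makes sense on state spaces that are not groups. They fix a connection, discuss conditions on its curvature, and classify the resulting systems on the round sphere $S^2$.

For a designer, however, the connection is an unknown. Does a given manifold carry a nonzero system with exactly linear error for *some* connection? Which dynamics can be obtained in this way, and when does a general connection achieve more than a Riemannian metric? Later work builds filters for a given connection [4], characterizes systems with a synchronous model [5], and weakens the notion of symmetry [6]. It leaves these questions open.

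The closest answers come from geometry. Gromov [7, §3.7] and D'Ambra [8] studied automorphisms of analytic structures on compact simply connected manifolds under the hypothesis that a volume is preserved; see also [9], [10]. An estimation problem supplies no such volume. Without it, Poincaré recurrence is lost, and Section IV shows that dissipative examples do exist. An [9] obtained fixed point theorems for solvable groups in this setting, and Melnick and Pecastaing [11] proved compactness for conformal Lorentzian structures. Here we treat affine connections.

We keep the assumptions of analyticity and simple connectedness made in [1]. Under them, the contributions are as follows.

- On a compact manifold, the connected affine group of any connection is compact or contains a circle without fixed points. This decides which compact manifolds carry a nonzero system with exactly linear error. It also classifies those systems when the Euler characteristic is nonzero.
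- For a complete connection and a constant input, every forward bounded trajectory converges exponentially to a quasi-periodic one.
- For a complete connection on a compact manifold, all such systems have a common normal form with an explicit preintegration formula. They are all isometric on spheres of dimension at least two, on $\mathrm{SO}(3)$ and on $\mathrm{SO}(3)^2$, but not on $\mathrm{SO}(3)^3$.

Section II collects standard facts, and Section III states the results. Section IV treats the example, and Section V concludes. The proofs are in the appendix.

## II. Preliminaries

Manifolds are connected, have no boundary and have dimension $n\ge1$. Manifolds, connections, metrics and group actions are real-analytic. *Complete* means geodesically complete, and *bounded* means relatively compact. Removing the torsion does not change geodesics, so $\nabla$ is torsion-free unless stated otherwise. Its curvature is $\mathcal R$. Norms refer to an auxiliary Riemannian metric.

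The flow of a vector field $X$ is written $e^{tX}$. The field is *affine* if its flow preserves $\nabla$. Facts (P1)–(P4) are in [14, Ch. VI].

**(P1)** An affine field is analytic and satisfies $\nabla_Z(\nabla X)=\mathcal R(Z,X)$. It is determined by the pair $(X,\nabla X)$ at one point. If $M$ is compact or $\nabla$ is complete, the affine fields form the Lie algebra $\mathfrak g$ of the identity component $G$ of the affine group.

**(P2)** Affine maps commute with $\exp$ and with parallel transport. If $X(p)=0$ and $A=\nabla X(p)$, then $e^{tX}\exp_p v=\exp_p(e^{tA}v)$.

**(P3)** A linear isomorphism $T_pM\to T_qM$ that preserves all the tensors $\nabla^j\mathcal R$ is the differential of a local affine map.

**(P4)** If $M$ is simply connected, an affine field on a connected open set extends to $M$.

**(P5)** A connected Lie group is compact if all its one-parameter subgroups are bounded. Under the quotient by a closed connected normal subgroup, a maximal compact subgroup maps onto a maximal compact subgroup [17, Ch. XV]. A torus acting on a compact manifold has finitely many stabilizers [18]. A compact group of transformations preserves a metric, by averaging.

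**(P6)** The functions analytic near a compact coordinate box $C$ form a Noetherian ring $\mathcal O(C)$ [16]. A set is called *definable* if it is definable in the o-minimal structure $\mathbb R_{\rm an}$ [15]. Examples are zero sets of polynomials with coefficients in $\mathcal O(C)$, and their projections. A definable set $S$ is a finite union of connected analytic submanifolds. Its components are definable, and $\dim(\bar S\setminus S)<\dim S$ if $S\neq\emptyset$. Dimension is additive over the fibers of definable maps. A bounded definable set of dimension at most $d$ has finite $d$-dimensional volume.

Finally, let a torus $\mathbb T$ act on $M$, and regard its Lie algebra $\mathfrak t$ as a space of vector fields. The fixed set is $M^{\mathbb T}$, and $\mathfrak t_x$ consists of the fields vanishing at $x$. For $w:M\to\mathfrak t$, let $w^\sharp(x)$ be the value at $x$ of the field $w(x)$. If $w$ is $\mathbb T$-invariant, the flow of $w^\sharp$ is $x\mapsto e^{tw(x)}x$, and we call $w$ a *frequency map*.

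## III. Main Theory

We first define the class of systems. We then treat existence for arbitrary connections. For complete connections we describe the bounded trajectories, derive the normal form, and find a topological obstruction to non-isometric systems.

### A. Exact Linearization

A *system* assigns a smooth vector field $W^u$ to each input value $u$, continuously in $u$. Inputs are piecewise continuous in time, and $\Phi^t$ denotes the flow.

**Definition 1.** A system is *exactly linearizable* for $\nabla$ if, for each constant input and each $p\in M$, there are linear maps $F_t$ such that
$$\Phi^t(\exp_p v)=\exp_{\Phi^t(p)}(F_tv)\tag{1}$$
for small $t$ and $v$. It is *isometric* if all $W^u$ are Killing fields of one Riemannian metric.

Equation (1) forces $F_t=d\Phi^t_p$ and says that $\Phi^t$ is linear in normal coordinates. It therefore holds if and only if every $W^u$ is affine. In that case it also holds for time-varying inputs.

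**Remark 1.** Suppose that (1) holds with an analytic retraction in place of $\exp$. There is a unique torsion-free connection whose Christoffel symbols vanish at each $p$ in the retraction chart centered at $p$. The flow preserves this connection. Results for arbitrary connections thus cover arbitrary analytic retractions.

**Remark 2.** A linear observed system in the sense of [1] satisfies (1) and also has a state-independent Jacobian. Our necessary conditions use only (1). Conversely, an isometric system on a compact manifold satisfies (1) for the Levi-Civita connection, which is complete. An equivariant embedding in Euclidean space [18, Ch. VI] turns its error equation into $\dot e=A_ue$ in ambient coordinates, as in the sphere example of [1]. Corollaries 1 and 2 therefore remain true if state independence is required in that sense.

**Assumption 1.** In Theorems 1–4 and Corollary 1, $M$ is simply connected.

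### B. Existence on Compact Manifolds

The first theorem needs neither completeness nor an invariant volume.

**Theorem 1.** *Let $M$ be compact and let $\nabla$ be any analytic connection. Then $G$ is compact or contains a circle that acts without fixed points.*

**Corollary 1.** *Let $M$ be compact.*

1. *A nonzero system that is exactly linearizable for some analytic connection exists if and only if $M$ admits a nontrivial circle action. The connection can then be chosen complete.*
2. *Suppose that the Euler characteristic or some Pontryagin number of $M$ is nonzero. Then a system is exactly linearizable for some analytic connection if and only if it is isometric.*
3. *On $S^2$, these are the systems that an analytic diffeomorphism transforms into $\dot q=\sigma_u^\times q$, with $\sigma_u\in\mathbb R^3$.*

Here $\sigma^\times q=\sigma\times q$. Part 3 extends the classification in [1] from the round connection to every analytic connection.

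The obstruction in part 1 does occur. A compact spin manifold with nonzero $\hat A$-genus, such as a K3 surface, has no nontrivial circle action [19]. No analytic connection on a K3 surface admits a nonzero linear observed system.

### C. Bounded Trajectories on Complete Manifolds

A forward bounded solution of a linear differential equation is a quasi-periodic motion plus an exponentially decaying term. The same structure follows from exact linearity of the error alone.

**Theorem 2.** *Let $\nabla$ be complete, with $M$ not necessarily compact. Let $X$ be an affine field with flow $\Phi^t$. There is a torus $\mathbb T\subset G$, possibly trivial, that commutes with $X$ and has the following properties.*

1. *If $\{\Phi^t(x):t\in\mathbb R\}$ is bounded, then $\Phi^t(x)=e^{t\xi}x$ for some $\xi\in\mathfrak t$.*
2. *If $\{\Phi^t(x):t\ge0\}$ is bounded, then*
$$\Phi^t(x)=e^{t\xi}\exp_q(e^{tA}v)\tag{2}$$
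*for some $q\in M$, $\xi\in\mathfrak t$ and $v\in T_qM$. Here $X(q)=\xi(q)$, $A=\nabla(X-\xi)(q)$, and $e^{tA}v\to0$ exponentially.*

In particular, every compact invariant set is a union of quasi-periodic tori. This excludes homoclinic trajectories, heteroclinic trajectories and chaotic attractors.

For example, Euler's equations for a free rigid body with three distinct moments of inertia have heteroclinic trajectories. No complete analytic connection on $\mathbb R^3$ makes their error exactly linear.

### D. Normal Form and Preintegration

**Theorem 3.** *Let $M$ be compact and $\nabla$ complete. There are a compact subgroup $K\subset G$, with Lie algebra $\mathfrak k$, and a torus $\mathbb T_0\subset K$, central in $G$, such that every system exactly linearizable for $\nabla$ has the form*
$$W^u=\xi_u+w_u^\sharp ,\tag{3}$$
*where $\xi_u\in\mathfrak k$ and $w_u:M\to\mathfrak t_0$ is an analytic frequency map. Let $k_t\in K$ be the flow of $\xi_{u_t}$. Then, for every input signal,*
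$$\Phi^t(x)=k_t\,e^{\theta_t(x)}x,\qquad \theta_t=\int_0^t w_{u_s}\circ k_s\,ds .\tag{4}$$
*The flow preserves the volume of any $K$-invariant metric. In that metric,*
$$\|F_t^{\pm1}\|\le 1+c\int_0^t\|W^{u_s}\|_\infty\,ds ,\tag{5}$$
*where $c$ is independent of the system, the state and the input.*

The functions $\theta_t$ range over a fixed finite-dimensional space, so $(k_t,\theta_t)$ is a finite preintegrated summary of the input. By (5), an uncorrected error can neither grow nor decay exponentially under bounded inputs.

### E. When a Connection Achieves More than a Metric

Only a nonconstant frequency map can make (3) non-isometric. Such a map restricts the topology of $M$.

**Theorem 4.** *Let $M$ be compact and $\nabla$ complete. Every nonconstant $w:M\to\mathfrak t_0$ that is a frequency map with $w^\sharp$ affine satisfies*
$$dw_x\neq0,\qquad \operatorname{im}dw_x\cap(\mathfrak t_0)_x=0\qquad\text{for all }x\in M.\tag{6}$$
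*If $G$ is not compact, it contains a three-dimensional torus acting with finite stabilizers.*

**Corollary 2.** *Suppose that the universal cover of $M$ is diffeomorphic to $L/H$, where $H\subset L$ are compact connected Lie groups with $\operatorname{rank}L-\operatorname{rank}H\le2$. Then a system on $M$ is exactly linearizable for some complete analytic connection if and only if it is isometric.*

This covers spheres and Grassmannians of dimension at least two, $\mathrm{SO}(3)$, $\mathrm{SO}(3)^2$, $\mathrm{SO}(4)$ and $\mathrm{SO}(5)$. Any number of factors $S^2$ may be added. Neither the system nor the connection is assumed to be related to $L$.

For a frequency map of constant rank, the second condition in (6) is also sufficient.

**Theorem 5.** *Let a torus $\mathbb T$ act effectively on a compact manifold $M$. Let $w$ be an analytic frequency map of constant rank with $\operatorname{im}dw_x\cap\mathfrak t_x=0$ for all $x$. Then $w^\sharp$ is exactly linearizable for a complete analytic connection. It is isometric only if $w$ is constant.*

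For example, let $\mathbb T^3$ act freely on $\mathrm{SO}(3)^3$ by $R_j\mapsto R_j\exp(\theta_je_3^\times)$. The map $w=R_1e_3$ is invariant and has rank two. Theorem 5 therefore applies to
$$\dot R_j=(e_j^\top R_1e_3)\,R_je_3^\times,\qquad j=1,2,3 .$$
No four-dimensional torus acts on the cover $(S^3)^3$ with finite stabilizers [21]. The numbers in Theorem 4 and Corollary 2 are thus optimal. D'Ambra's metric with noncompact isometry group [8] lives on the same cover.

### F. Discussions

*Earlier work.* If an invariant volume is assumed, Gromov [7, Thm. 3.7.A] shows that the automorphism group is a compact extension of an abelian group. The link with locally free torus actions also originates in [7], [8], and the center is studied in [9], [10]. The new content of Theorems 1–4 is that no volume is needed. Theorem 3 derives one from completeness.

Lemma 1 below is due to Gromov, and the use of maximal abelian subgroups follows [7], [8]. Following an orbit to a fixed point in its closure is a device of [11]. Szaro [12] used completeness to exclude fixed points of affine $\mathrm{SL}(2,\mathbb R)$-actions. The subspaces in Lemma 3 are a variant of Zeghib's approximately stable spaces [13].

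*Scope.* Some condition on the fundamental group is necessary. The geodesic flow of a compact hyperbolic surface is chaotic, although it preserves a complete connection on a compact quotient of $\mathrm{PSL}(2,\mathbb R)$. We make no claim about connections that are merely smooth. We also do not classify incomplete connections on odd-dimensional spheres, or decide which frequency maps of nonconstant rank occur.

## IV. An Example from Navigation

Let $q\in S^2$ be the bearing from a moving camera to a point of a planar scene. It obeys
$$\dot q=Hq-(q^\top Hq)\,q ,\tag{7}$$
where the input $H\in\mathbb R^{3\times3}$ is the continuous homography matrix. This system can be preintegrated, because $q$ is the direction of a solution of $\dot z=Hz$. Now append an auxiliary rotation that accumulates the logarithm of $|z|$ as an angle:
$$\dot R=\omega^\times R+(q^\top Hq)\,Re_3^\times ,\qquad R\in\mathrm{SO}(3),\tag{8}$$
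where $\omega\in\mathbb R^3$ is a further input.

**Theorem 6.** *System (7) is not exactly linearizable for any analytic connection on $S^2$. System (7)–(8) is exactly linearizable for an analytic connection on $S^2\times\mathrm{SO}(3)$, but for no complete analytic connection.*

Lift (7)–(8) to the simply connected manifold $S^2\times S^3$ and take $H=\operatorname{diag}(1,0,-1)$. The flow has nonrecurrent trajectories and preserves no volume. Moreover, no three-dimensional torus acts on $S^2\times S^3$ with finite stabilizers [21]. Hence Theorems 2, 3 and 4 all fail without completeness.

## V. Conclusions

On a compact, simply connected analytic manifold, a nonzero system with exactly linear error exists precisely when there is a nontrivial circle action. When the Euler characteristic is nonzero, no analytic connection or retraction yields more than the isometric systems. For complete connections, the only further mechanism is a state-dependent rotation along a torus. It needs a locally free action of a three-dimensional torus, and it occurs for three coupled attitudes but not for one or two.

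## Appendix

### A. Orbits of a Maximal Abelian Subgroup

Let $M$ be simply connected, with $M$ compact or $\nabla$ complete. Let $\mathfrak a\subset\mathfrak g$ be a maximal abelian subalgebra. Its connected subgroup $\mathcal A$ is closed, by maximality. Write $\mathcal A\cong\mathbb T\times\mathbb R^k$, where $\mathbb T$ is a torus.

For a frame $b$, let $\kappa(b)$ be the infinite list of the components in $b$ of all $\nabla^j\mathcal R$, and of $Y$ and $\nabla Y$ for $Y$ in a fixed basis of $\mathfrak a$. For a frame $b$ at $x$, put $P_b=\{b':\kappa(b')=\kappa(b)\}$. The projection of $P_b$ to $M$ depends only on $x$ and is denoted $[x]$.

**Lemma 1** (Gromov [7, §3]).

1. *The stabilizer $\mathcal A_x$ has finite index in a real algebraic subgroup of $\mathrm{GL}(T_xM)$. The quotient $\mathcal A/\mathbb T\mathcal A_x$ is a vector group.*
2. *Each $\mathcal A$-orbit $O$ is embedded and meets each compact coordinate box in a definable set. The orbits in $\bar O\setminus O$ have smaller dimension.*
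3. *The set $[x]$ is a locally finite union of orbits of dimension $\dim\mathcal Ax$.*

*Proof.* Over a box $C$, a frame is a pair $(y,g)\in C\times\mathrm{GL}(n,\mathbb R)$. Each entry of $\kappa$ belongs to the Noetherian ring $\mathcal O(C)[g_{ij},1/\det g]$. Finitely many equations therefore define $P_b$ over $C$, and this set is definable.

For $b'\in P_b$, the map $\psi_{b'}=\exp\circ\, b'b^{-1}\circ\exp_x^{-1}$ is affine near $x$, by (P3). It preserves each $Y\in\mathfrak a$, by (P1), and hence preserves $\kappa$. Thus $P_b$ is locally homogeneous. It has a regular point, so it is a submanifold.

Differentiating $\psi_{b'}$ along a curve in $P_b$ through $b$ gives a local affine field commuting with $\mathfrak a$. By (P4) and maximality, this field belongs to $\mathfrak a$. The same holds at every point of $P_b$. So the components of $P_b$ are $\mathcal A$-orbits.

Only finitely many of these orbits meet $C\times\mathrm{GL}(n,\mathbb R)$, and each meets it in a definable set. Their projections have equal dimension, since $\kappa$ records the values of the fields in $\mathfrak a$. This proves part 3 and the definability in part 2. By (P6), the closure of $\bar O\setminus O$ is an invariant set of smaller dimension than $O$. It therefore misses $O$, so $O$ is locally closed and hence embedded.

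The frames of $P_b$ over $x$ form an orbit of an algebraic group containing $\mathcal A_x$. The component through $b$ lies in $\mathcal Ab$, so $\mathcal A_x$ contains the identity component of this group. In particular, $\mathcal A_x$ has finitely many components. Its image in $\mathcal A/\mathbb T\cong\mathbb R^k$ is then a linear subspace. ∎

### B. Proof of Theorem 1 and Its Corollary

**Lemma 2.** *Let $M$ be compact, let $p$ be fixed by $\mathcal A$, and let $A=\nabla X(p)$ with $X\in\mathfrak a$. Suppose that $\|e^{tA}\|\to\infty$ and $\|e^{-tA}\|=O(\|e^{tA}\|^c)$ for some $c$, as $t\to+\infty$. Let $\Lambda$ be a limit point of $e^{tA}/\|e^{tA}\|$. Then every element of $\mathfrak a$ acts nilpotently on $E=\operatorname{im}\Lambda$.*

*Proof.* Write $\Lambda=\lim g_k/\|g_k\|$ with $g_k=e^{t_kA}$. Since $\Lambda$ commutes with $\mathcal A$, the space $E$ is invariant.

Suppose the conclusion fails. A common complex eigenvector then gives an invariant subspace $E_1\subset E$ of dimension $d\in\{1,2\}$ on which $\mathcal A$ acts by real or complex scalars. Some $Y\in\mathfrak a$ acts on it by a scalar $\mu\ne0$. We show that $\exp_p(E_1)$ has both finite and infinite $d$-dimensional volume.

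*Step 1: $E_1$ is immersed as a complete flat subspace.* Let $\Gamma^{(j)}$ be the term of degree $j$ in the Taylor series of the Christoffel symbols, in normal coordinates at $p$. It is equivariant under $g_k$. Hence
$$\Gamma^{(j)}_{\Lambda v}(\Lambda a,\Lambda a')=\lim_k\|g_k\|^{-j-2}\,g_k\Gamma^{(j)}_v(a,a')=0 .$$
So $\exp_p|_{E_1}$ is a totally geodesic map near $0$, for the flat connection of $E_1$.

Choose real numbers $\alpha,\beta$ with $\alpha\mu+\beta\mu^2=1$, and put $\rho=\alpha Y+\beta\nabla_YY$. This field is analytic, and it is complete because $M$ is compact. In normal coordinates, $\rho(v)=v$ for small $v\in E_1$. Therefore
$$\iota(v)=e^{t\rho}\exp_p(e^{-t}v),\qquad t\text{ large},$$
defines an injective analytic immersion $\iota:E_1\to M$ extending $\exp_p$. By analyticity, $\iota$ is totally geodesic and $\mathcal A$-equivariant everywhere. In particular,
$$\exp_{\iota(v)}(d\iota_va)=\iota(v+a),\tag{9}$$
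and $d\iota_{v+a}$ is the parallel transport of $d\iota_v$ along this geodesic.

*Step 2: the volume is infinite.* For small $\delta>0$, let $\Delta_v=\{v+a:|d\iota_va|\le\delta\}$. By (9) and compactness of $M$, the volumes of the sets $\iota(\Delta_v)$ have a positive lower bound. Also, the norms $|d\iota_v\cdot|$ and $|d\iota_z\cdot|$ differ by a factor of at most two for $z\in\Delta_v$.

Thus $\Delta_{v'}$ can meet $\Delta_v$ only if $|d\iota_v(v'-v)|\le5\delta$. For fixed $v$, this confines $v'$ to a compact set. We can therefore choose infinitely many disjoint sets $\Delta_v$. Since $\iota$ is injective, $\iota(E_1)$ has infinite volume.

*Step 3: the volume is finite.* Fix a frame at $p$, and let $b(v)$ be its parallel transport along $s\mapsto\exp_p(sv)$. This is defined and analytic for small $v\in T_pM$ and for all $v\in E_1$.

Each tensor listed in $\kappa$, read in $b(v)$, gives an equivariant analytic germ $\psi(v)$. By hypothesis, the norm of $g_k$ on the corresponding tensor space is bounded by a power of $\|g_k\|$. The Taylor terms of $\psi$ therefore satisfy
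$$\psi^{(j)}(\Lambda v)=\lim_k\|g_k\|^{-j}\,g_k\cdot\psi^{(j)}(v)=0$$
for all large $j$. So every entry of $\kappa(b(v))$ is a polynomial in $v\in E_1$.

Apply the Noetherian argument of Lemma 1 with $v$ as an additional polynomial variable. It shows that
$$\Sigma=\{(y,v)\in M\times(E_1\setminus0):y\in[\iota(v)]\}$$
is definable over each of finitely many boxes covering $M$.

All orbits in $E_1\setminus0$ have one dimension $r$. By Lemma 1, the fiber of $\Sigma$ over each $v$ has dimension $r$, so $\dim\Sigma=d+r$. Each nonempty fiber over a point $y$ is $\mathcal A$-invariant, and so has dimension at least $r$. The projection of $\Sigma$ to $M$ thus has dimension at most $d$. It has finite $d$-dimensional volume and contains $\iota(E_1\setminus0)$. This contradicts Step 2. ∎

*Proof of Theorem 1.* We first show that $M^{\mathbb T}\neq\emptyset$ implies $\mathcal A=\mathbb T$.

Every nonempty closed $\mathcal A$-invariant subset of $M^{\mathbb T}$ contains a fixed point of $\mathcal A$. Indeed, an orbit of least dimension in it is compact. By Lemma 1 this orbit is also a vector group, so it is a point.

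Let $p$ be any fixed point of $\mathcal A$. Suppose that some $A=\nabla X(p)$ with $X\in\mathfrak a$ has an eigenvalue off the imaginary axis. Changing the sign of $X$ if necessary, the largest real part $\lambda$ of an eigenvalue is positive. Lemma 2 applies, and $E\ne0$ lies in the sum of the generalized eigenspaces with real part $\lambda$. But $A$ is invertible there, a contradiction.

So all eigenvalues are imaginary. By Lemma 1, $\mathfrak a\subset\mathfrak{gl}(T_pM)$ is algebraic and hence contains the Jordan components of its elements. The semisimple components generate bounded subgroups. Therefore
$$\mathfrak a=\mathfrak t+\mathfrak n_p,$$
where $\mathfrak n_p$ consists of the elements that are nilpotent on $T_pM$.

Next we show that $\mathcal A$ fixes $M^{\mathbb T}$ pointwise. Otherwise take an orbit $O\subset M^{\mathbb T}$ of positive dimension, a fixed point $p\in\bar O$, and a small normal ball $B$ about $p$. The set $O\cap B$ has finitely many components, so one of them has $p$ in its closure. In normal coordinates, this component lies in the orbit of a vector $v\ne0$ under the unipotent group $\exp\mathfrak n_p$. That group preserves a flag and acts trivially on its successive quotients. The vector $v$ has a nonzero class in one such quotient, so its orbit cannot approach $0$. This is a contradiction.

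Now fix $p\in M^{\mathbb T}$, and suppose that $0\ne A\in\mathfrak n_p$, with $A^m\neq0=A^{m+1}$. Lemma 2 applies with $E=\operatorname{im}A^m$. It shows that $\mathfrak t$ acts nilpotently, hence trivially, on $E$. On the other hand, $A$ vanishes on $T_p(M^{\mathbb T})$ and preserves the sum of the nontrivial weight spaces of $\mathbb T$. So $E$ lies in that sum, a contradiction. Hence $\mathcal A=\mathbb T$.

If $G$ is not compact, (P5) gives an unbounded one-parameter subgroup. Choose $\mathfrak a$ to contain its generator. Then $\mathcal A\ne\mathbb T$, so $M^{\mathbb T}=\emptyset$. The finitely many subspaces $\mathfrak t_x$ are all proper. A rational direction outside them generates the required circle. ∎

*Proof of Corollary 1.* A nonzero affine field makes $G$ nontrivial, and in both cases of Theorem 1 the group $G$ then contains a circle. Conversely, the generator of a circle action is an isometric system. This proves part 1.

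A circle action without fixed points forces the Euler characteristic and all Pontryagin numbers to vanish [20]. Under the hypothesis of part 2, $G$ is therefore compact and preserves a metric. The converse is in Remark 2.

On $S^2$, uniformization identifies the connected isometry group with a compact group of Möbius transformations. Such a group is conjugate into $\mathrm{SO}(3)$, which gives part 3. ∎

### C. Proof of Theorem 2

Choose $\mathfrak a$ to contain $X$, and let $I$ be $\mathbb R$ or $[0,\infty)$. Call a set $S\subset TM$ *confined* if $\{de^{tX}(v):v\in S,\ t\in I\}$ is bounded in $TM$. If the trajectory of $y$ is bounded on $I$, the confined vectors at $y$ form a subspace $\mathcal B_y$. Bounded subsets of $\mathcal B_y$ are confined.

**Lemma 3.** *Let $\nabla$ be complete, let the trajectory of $x$ be bounded on $I$, and put $O=\mathcal Ax$. Let $B$ be a coordinate ball with compact closure in a convex normal neighborhood $U$. Let $O'$ be a component of $O\cap B$, and let $y\in O'$. Then $\exp_y^{-1}(\overline{O'})\subset\mathcal B_y$, and the unit tangent vectors of $O'$ form a confined set.*

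*Proof.* All points of $O$ have trajectories bounded on $I$, since $\mathcal A$ commutes with $X$.

Let $\mathcal P_v$ denote parallel transport along $s\mapsto\exp(sv)$, $0\le s\le1$. By completeness, the maps
$$(v,v')\mapsto\mathcal P_vv',\qquad (v,v')\mapsto(d\exp)_vv'$$
are defined on all of $TM\oplus TM$. They are continuous and commute with the flow. They therefore send pairs taken from a confined set to a confined set.

For $v\in\mathcal B_y$ and $z=\exp_yv$, this gives $\mathcal P_v\mathcal B_y\subset\mathcal B_z$. Reversing the geodesic gives equality. The set
$$D=\{z\in U:\exp_y^{-1}z\in\mathcal B_y\}$$
is a closed submanifold of $U$ with $T_zD\subset\mathcal B_z$. The dimensions agree, so $T_zD=\mathcal B_z$.

For $Y\in\mathfrak a$ we have $de^{tX}(Y(z))=Y(e^{tX}z)$, and so $Y(z)\in\mathcal B_z$ for $z\in D$. Thus $\mathfrak a$ is tangent to $D$. It follows that $D\cap O'$ is open and closed in $O'$, and hence $\overline{O'}\subset D$.

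Finally, every unit tangent vector of $O'$ equals $\mathcal P_vv'$ with $v,v'$ in a fixed bounded subset of $\mathcal B_y$. These vectors form a confined set. ∎

*Proof of part 1.* Take $I=\mathbb R$, and let $S$ be the closure of the trajectory. By Lemma 1, finitely many sets $O'$ cover $O\cap S$. By Lemma 3, there is a constant $c$ such that $|de^{tX}v|\le c|v|$ for all $t$ and all $v$ tangent to $O$ at points of $O\cap S$. Hence
$$|Y(x)|=|de^{-tX}\,Y(e^{tX}x)|\le c\,|Y(e^{tX}x)|\qquad(Y\in\mathfrak a,\ t\in\mathbb R).$$

A field in $\mathfrak a$ that vanishes at a point $q\in S$ must therefore vanish at $x$. So $\dim\mathcal Aq\ge\dim O$, and Lemma 1 gives $q\in O$.

Thus $S$ is a compact subset of $O\cong\mathcal A/\mathcal A_x$. The image of $e^{\mathbb RX}$ in the vector group $\mathcal A/\mathbb T\mathcal A_x$ is bounded, hence trivial. So $X(x)=\xi(x)$ for some $\xi\in\mathfrak t$. Since $X$ and $\xi$ commute, $e^{tX}x=e^{t\xi}x$.

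*Proof of part 2.* An $\omega$-limit point $q_0$ of $x$ has a trajectory bounded in both directions. By part 1, $X=\xi+Y$ with $\xi\in\mathfrak t$ and $Y=0$ on $\mathbb Tq_0$. Since $\mathbb T$ is compact, the forward $Y$-trajectory of $x$ is bounded. Moreover, $y_k=e^{t_kY}x$ converges to some $q\in\mathbb Tq_0$ along an increasing sequence $t_k\to\infty$.

Apply Lemma 3 to the flow of $Y$, with $I=[0,\infty)$ and a ball $B$ about $q$. After passing to a subsequence, all $y_k$ lie in one component $O'$. Then $\exp_{y_k}^{-1}q\in\mathcal B_{y_k}$. Reversing the geodesic gives $v_k=\exp_q^{-1}y_k\in\mathcal B_q$, and $v_k\to0$.

Put $A=\nabla Y(q)$. The maps $e^{tA}$, $t\ge0$, are uniformly bounded on the invariant subspace $\mathcal B_q$. Fix $k$ so large that $e^{tA}v_k$ stays in the normal chart for all $t\geq0$. By (P2), $e^{(t_l-t_k)A}v_k=v_l$ for $l\ge k$, and this tends to zero. Uniform boundedness then gives $e^{tA}v_k\to0$, necessarily at an exponential rate. Equation (2) holds with $v=e^{-t_kA}v_k$. ∎

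### D. Proof of Theorem 3

The following division lemma is an analytic version of a known fact about torus actions; compare [22].

**Lemma 4.** *Let $\mathbb T\subset G$ be a torus, and let $X$ be an analytic field tangent to all its orbits. Then $X=w^\sharp$ for a unique analytic $w:M\to\mathfrak t$. If $X$ commutes with $\mathbb T$, then $w$ is $\mathbb T$-invariant.*

*Proof.* Fix $x$ and write $\mathfrak t=\mathfrak t'\oplus\mathfrak t_x$. Choose a complement $\mathbb R^a\oplus\mathbb C^m$ to the orbit in $T_xM$ that is invariant under $\mathfrak t_x$. We may assume that $\mathfrak t_x$ acts trivially on $\mathbb R^a$ and with weights $\alpha_1,\dots,\alpha_m$ on $\mathbb C^m$. By (P1), the map $\alpha=(\alpha_j):\mathfrak t_x\to\mathbb R^m$ is injective.

Use the coordinates $(\theta,y,z)\mapsto e^\theta\exp_x(y,z)$, with $\theta\in\mathfrak t'$. The field $\xi'+\xi''\in\mathfrak t'\oplus\mathfrak t_x$ becomes $(\xi',0,(i\alpha_j(\xi'')z_j)_j)$. Hence $X=(X',0,(X_j)_j)$ with $\operatorname{Re}(\bar z_jX_j)=0$.

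This relation shows that $\operatorname{Re}X_j$ is divisible by $\operatorname{Im}z_j$. It follows that $X_j=if_jz_j$ with $f_j$ real and analytic. Where all $z_j\ne0$, the vector $f=(f_j)$ lies in $\operatorname{im}\alpha$. By continuity it does so everywhere. Put $w=X'+\alpha^{-1}f$.

The action is locally free on a dense set, so $w$ is unique. Uniqueness gives both the global definition and the invariance. ∎

*Proof of Theorem 3.* Let $X\in\mathfrak g$. By Theorem 2 and Lemma 4, $X=w^\sharp$ for a frequency map of some torus $\mathbb T$ commuting with $X$. Define the endomorphism field $N$ by $NZ=(dw(Z))^\sharp$. Invariance of $w$ gives $N^2=0$.

Let $\alpha$ be a weight of $\mathbb T$ on $\mathfrak g\otimes\mathbb C$. The operator $\operatorname{ad}X$ preserves the weight space. So there is a field $Z\neq0$ with $[X,Z]=\lambda Z$ and $[\xi,Z]=i\alpha(\xi)Z$ for all $\xi\in\mathfrak t$. Expanding $[w^\sharp,Z]$ gives
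$$NZ=(i\alpha(w)-\lambda)Z .$$
The operator $N$ is nilpotent, and $Z\ne0$ on a dense set. Hence $\alpha\circ w$ is constant.

This holds for every weight. For any $x_0$, the map $w-w(x_0)$ therefore takes values in the Lie algebra of $\mathbb T\cap\ker\operatorname{Ad}$. Let $\mathbb T_0$ be the maximal torus of the center of $G$. We have shown that $X$ is the sum of $w(x_0)\in\mathfrak t$ and a field tangent to the orbits of $\mathbb T_0$.

Let $V$ be the identity component of the closed normal subgroup of $G$ that preserves each $\mathbb T_0$-orbit. Its Lie algebra $\mathfrak v$ consists of the affine fields tangent to these orbits. By the preceding paragraph, each one-parameter subgroup of $G/V$ lies in the image of a torus. By (P5), $G/V$ is compact, and $\mathfrak g=\mathfrak k+\mathfrak v$ for a maximal compact subgroup $K$. This subgroup contains the central torus $\mathbb T_0$. Lemma 4 for $\mathbb T_0$ now gives (3), with $\xi_u$ and $w_u$ chosen linearly in $W^u$.

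Formula (4) follows by differentiation, because $\mathbb T_0$ is central and $w_u$ is $\mathbb T_0$-invariant. Since $\mathfrak v$ is $K$-invariant, $\theta_t^\sharp\in\mathfrak v$. Differentiating (4) in $x$ gives
$$F_t=d\big(k_te^{\theta_t(x)}\big)\circ(\mathrm{Id}+N_t),\qquad N_tZ=(d\theta_t(Z))^\sharp,\qquad N_t^2=0 .\tag{10}$$
In the first factor, $k_te^{\theta_t(x)}$ is a fixed element of $K$, so that factor is an isometry. The second factor has determinant one and inverse $\mathrm{Id}-N_t$. Finally, $\|N_t\|\le c\int_0^t\|W^{u_s}\|_\infty\,ds$, because the $k_s$ are isometries and $\mathfrak g$ is finite-dimensional. This proves volume preservation and (5). ∎

### E. Proof of Theorem 4 and Its Corollary

Write $\mathbb T=\mathbb T_0$. Let $w$ be nonconstant with $w^\sharp$ affine, and define $N$ as above.

*Step 1: proof of (6).* Fix $x$. The affine field $Y=(w-w(x))^\sharp$ is nonzero and vanishes at $x$. Hence $N_x=\nabla Y(x)\neq0$, by (P1).

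Let $Z_x$ be the component through $x$ of the zero set of $Y$. By (P2), it is a closed submanifold with tangent spaces $\ker\nabla Y$. By (P1), $\nabla Y$ is parallel along $Z_x$, and so it is nilpotent there.

For $y\in Z_x$, the element $\eta=w(y)-w(x)$ lies in $\mathfrak t_y$, and
$$\nabla Y(y)=\nabla\eta(y)+N_y .$$
The first term is semisimple and the second is nilpotent. They commute, since $N$ is $\mathbb T$-invariant. Hence $\nabla\eta(y)=0$, which gives $\eta=0$.

So $w$ is constant on $Z_x$, and
$$\ker N_x=T_xZ_x\subset\ker dw_x\subset\ker N_x .$$
This proves (6). It also shows that $Z_x$ has codimension $\operatorname{rank}dw_x$.

*Step 2: every $\mathbb T$-orbit has dimension at least three.* Suppose that $r=\dim\mathbb Tx\le2$. Let $Q$ be the component through $x$ of the common zero set of $\mathfrak t_x$. It is a compact submanifold. Consider
$$\bar w:Q\to\mathfrak t/\mathfrak t_x\cong\mathbb R^r .$$
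For $y\in Q$, the map $dw_y$ vanishes on the nontrivial weight spaces of $\mathfrak t_x$. Together with (6), this gives $\operatorname{rank}d\bar w_y=\operatorname{rank}dw_y\ge1$. A real function on $Q$ has a critical point, so $r=2$.

The set $\bar w(Q)$ is compact and connected, and it is not a point. Its boundary in the plane is therefore infinite. Over each boundary point the rank is one. We obtain infinitely many hypersurfaces $Z_y$ on which $w$ takes distinct constant values. All of them lie in the analytic set $\{\operatorname{rank}dw\le1\}$.

Suppose this set is proper. By (P6), it is a finite union of connected analytic submanifolds of dimension less than $n$. Each $Z_y$ contains an open piece of one of dimension $n-1$, and $w$ is then constant on that submanifold. This allows only finitely many values, a contradiction. Hence $dw$ has rank one everywhere.

Since $M$ is simply connected, $dw=\nu\otimes\gamma$, where $\nu:M\to\mathfrak t$ has unit length and $\gamma$ is a nowhere vanishing one-form. Taking the inner product of $d(dw)=0$ with $\nu$ gives $d\gamma=0$. So $\gamma$ is exact, which is impossible on a compact manifold.

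*Step 3: the torus.* If $G\neq K$, Theorem 3 provides a nonconstant $w$. By Step 2, the finitely many subspaces $\mathfrak t_x$ have codimension at least three. Some rational three-dimensional subspace of $\mathfrak t$ meets each of them only in $0$. It generates the required torus. ∎

*Proof of Corollary 2.* A torus acting on $L/H$ with finite stabilizers has dimension at most $\operatorname{rank}L-\operatorname{rank}H$ [21]. Lift the system and the connection to the universal cover. By Theorem 4, the group $G$ of the cover is compact.

The finite deck group normalizes $G$, so the two together generate a compact group. A metric invariant under this group descends to $M$ and makes the system isometric. The converse is in Remark 2. ∎

### F. Proof of Theorem 5

Put $X=w^\sharp$ and $NZ=(dw(Z))^\sharp$. By hypothesis, $\mathcal H=\ker dw=\ker N$ and $\mathcal I=\operatorname{im}N\subset\mathcal H$ are invariant analytic subbundles. An invariant metric gives a splitting
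$$TM=\mathcal I\oplus(\mathcal H\cap\mathcal I^\perp)\oplus\mathcal H^\perp .$$
Redefine the metric on $\mathcal H^\perp$ so that $N:\mathcal H^\perp\to\mathcal I$ is an isometry. Project the Levi-Civita connection onto each of the first two summands, and transfer the connection of $\mathcal I$ to $\mathcal H^\perp$ by $N$. The direct sum $\nabla^0$ is an invariant metric connection, possibly with torsion, and $\nabla^0N=0$.

For $\xi\in\mathfrak t$, let $\mu(\xi)=\mathcal L_\xi-\nabla^0_\xi$, where $\mathcal L$ is the Lie derivative. This is a skew endomorphism field that commutes with $N$. Define a $\mathfrak t$-valued one-form $\eta$ by $\eta(NZ)=dw(Z)$ and $\eta|_{\mathcal I^\perp}=0$. Set
$$\nabla_Z=\nabla^0_Z+\mu(\eta(Z)).$$
This connection is analytic, invariant and metric, and $\nabla N=0$. Its geodesics have constant speed, so it is complete.

On the dense open set where the action is locally free, there are local frames commuting with $\mathfrak t$. For fields $Y,Z$ commuting with $\mathfrak t$, we have $[X,Y]=-NY$ and, by construction, $\nabla_{NZ}Y=0$. Hence
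$$(\mathcal L_X\nabla)(Z,Y)=-N\nabla_ZY+\nabla_{NZ}Y+\nabla_Z(NY)=0 .$$
So $X$ preserves $\nabla$ and its torsion-free part.

If $w$ is nonconstant, then $N\neq0$. As in (10), $de^{tX}$ is an isometry composed with $\mathrm{Id}+tN$. It is unbounded, so $X$ is not isometric. ∎

### G. Proof of Theorem 6

For $H=\operatorname{diag}(1,0,-1)$, system (7) has an attracting equilibrium. Neither (7) nor (7)–(8) preserves a volume, so neither is isometric. Corollaries 1 and 2 give the two negative statements.

For the positive statement, write $R^\top dR=(\vartheta_1,\vartheta_2,\vartheta_3)^\times$ and put
$$\epsilon=dq+q\,\vartheta_3,\qquad \zeta=\vartheta_1+i\vartheta_2 .$$
The pair $(\epsilon,\zeta)$ is a global coframe with values in $\mathbb R^3\oplus\mathbb C$. Let $W$ be the field (7)–(8) for a constant input, and let $s=q^\top Hq$. Direct differentiation gives
$$\mathcal L_W\vartheta_3=ds,\qquad \mathcal L_W\epsilon=(H-s\,\mathrm{Id})\epsilon,\qquad \mathcal L_W\zeta=-is\zeta .$$

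Define a connection, independent of the input, by
$$\nabla\epsilon=-\vartheta_3\otimes\epsilon,\qquad \nabla\zeta=-i\vartheta_3\otimes\zeta .$$
Then
$$\mathcal L_W(\nabla\epsilon)=-ds\otimes\epsilon-\vartheta_3\otimes(H-s\,\mathrm{Id})\epsilon=\nabla(\mathcal L_W\epsilon),$$
$$\mathcal L_W(\nabla\zeta)=-i\,ds\otimes\zeta-s\,\vartheta_3\otimes\zeta=\nabla(\mathcal L_W\zeta).$$
Hence $W$ preserves $\nabla$ and its torsion-free part. ∎
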